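# A Short Proof of Convergence for Finite-Memory Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

### Contribution(s)

1. We give a short, self-contained proof of the convergence theorem for StaQ, the variant of Policy Mirror Descent (PMD) that stores only $M$ Q-functions. It consists of one inequality between consecutive Bellman operators, a telescoping sum and one induction.

   **Context:** The only earlier proof we know of is that of Davey et al. (2025, Theorem 5.1). It goes through the KL-penalized form of the update, an approximate policy improvement lemma, an operator norm estimate and four inductions. The telescoping sum is theirs.

2. We show that the published inequality is false as printed, and we correct it while keeping its memory threshold, rate and error terms.

   **Context:** The published argument bounds the error in one direction only, and does not treat the first $M$ iterations. Each gap has a one-state counterexample, and each is closed by an explicit term. The published inequality is recovered exactly whenever these two effects are absent.

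### Abstract

StaQ plays the softmax of a geometrically weighted average of its last $M$ Q-function estimates. Its convergence theorem states that, for $M$ above an explicit threshold, the logits approach the optimal ones geometrically, up to a floor made of averaged evaluation errors. We give a short proof that uses neither a KL divergence nor a policy improvement lemma. The key observation is that two consecutive Bellman operators are ordered at the point obtained by extrapolating two consecutive logit vectors. The published statement needs two corrections, as we show by example: a start-up term that decays at the stated rate, and the average of the last $M$ evaluation errors. We prove the corrected statement for arbitrary errors and for the whole published range of $M$.

## 1 Introduction

In approximate policy iteration, a policy built from a single Q-function estimate inherits all the errors of that estimate. Policy Mirror Descent (PMD) builds the policy from a weighted sum of all previous estimates, where errors have a chance to cancel. The price is a memory that grows without bound. StaQ (Davey et al., 2025) avoids this cost by keeping a window of length $M$:

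$$
\pi_{k+1}\propto\exp(u_{k+1}/\tau),\qquad u_{k+1}=\sum_{i=0}^{M-1}w_i\,q_{k-i},\qquad w_i=\frac{(1-\beta)\beta^i}{1-\beta^M}. \tag{1}
$$

Here $q_j$ is the estimate computed at iteration $j$, $\tau>0$ is the entropy weight and $\beta\in(0,1)$. The main theorem of Davey et al. says that a long enough window preserves both convergence and the averaging of errors.

Their proof views Eq. 1 as a perturbed KL-penalized step and estimates how far this step is from improving the policy. We use only the fact that $\pi_j$ is soft-greedy for $u_j$. Thus $\pi_{j-1}$ is at least as good as $\pi_j$ at $u_{j-1}$, and the order is reversed at $u_j$. Since the Bellman operators of policies are affine, $\pi_j$ stays ahead on the line from $u_{j-1}$ continued past $u_j$. Inserting one point of that line into the resolvent formula for the Q-function gives the one-step inequality behind the theorem, with the published error terms.

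The theorem cannot be proved literally as printed, because it has counterexamples (Sec. 4.2). We therefore prove a corrected version (Sec. 5) and state exactly when it reduces to the printed one.

## 2 Related Work

**Averaging of errors in PMD.** Kozuno et al. (2019) and Vieillard et al. (2020) showed that KL regularization averages errors in value iteration. Cen et al. (2022) and Zhan et al. (2023) proved linear convergence of regularized PMD with unlimited memory, and Chen et al. (2026) did so for one-step temporal-difference critics. The closest work is Davey et al. (2025). Besides the statement, we take from it the telescoping quantity in Eq. 6, the right-hand inequality of Eq. 11, and the split of the bound into a transient and a floor. We use none of its lemmas.

**Bellman operator arguments.** The resolvent formula in Eq. 8 underlies the view of policy iteration as Newton's method (Puterman & Brumelle, 1979; see Li et al., 2023, for the regularized case). Nanda & Chen (2026) study natural policy gradient as a smoothed policy iteration through Bellman operators, a viewpoint close to ours. Eq. 13 is a Q-function form of the classical bound on the loss of a greedy policy (Singh & Yee, 1994), and plays the role of Lemma 4.1 of Davey et al. Telescoping the values of successive maximizers is the be-the-leader argument of online learning (Kalai & Vempala, 2005).

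**Recursions with delay.** Our induction follows the usual comparison argument for discrete Halanay inequalities (Liz & Ferreiro, 2002). We write it out in full.

## 3 Preliminaries

Consider a finite Markov decision process with reward $R$, transition matrix $P$ and discount $\gamma\in(0,1)$. Functions of state-action pairs are vectors, and a policy $\pi$ acts on them by averaging over actions. Inequalities are componentwise, scalars are identified with constant vectors, and $\|\cdot\|$ is the sup norm. With $h$ the negative entropy, the regularized Bellman operators are

$$
L^\pi f=R+\gamma P\,[\pi f-\tau h(\pi)],\qquad Lf=\max_\pi L^\pi f .
$$

We use three standard facts (Geist et al., 2019; Cen et al., 2022).

- **(B1)** $L^\pi f\le Lf$, with equality when $\pi\propto\exp(f/\tau)$.
- **(B2)** $L$ is monotone, and $L(f+a)=Lf+\gamma a$ for every scalar $a$.
- **(B3)** The Q-function $Q^\pi$ is the unique fixed point of $L^\pi$, the optimal Q-function $Q^\star$ is the unique fixed point of $L$, and $Q^\pi\le Q^\star$.

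StaQ starts with an empty memory, so $q_j=0$ for $j<0$. Eq. 1 then defines $u_j$ and $\pi_j$ for every integer $j$, with $u_j=0$ and $\pi_j$ uniform for $j\le0$. For $j\ge0$ we have $q_j=Q_j+\epsilon_j$, where $Q_j=Q^{\pi_j}$ and the evaluation error $\epsilon_j$ is arbitrary. The logits of Davey et al. are $\xi_j=u_j/\tau$. We abbreviate

$$
L_j=L^{\pi_j},\qquad P_j=P\pi_j,\qquad z_j=\|Q^\star-u_j\|,\qquad \kappa=\frac{\beta^M}{1-\beta^M},\qquad H=\frac{\gamma}{1-\gamma}.
$$

## 4 Finite memory and averaging of error

### 4.1 The published bound

Let

$$
\gamma_M=\frac{\gamma}{1-\beta^M},\qquad c=\kappa\left(\frac{4(\gamma+\gamma^2)}{(1-\gamma)^2}+\gamma\right).
$$

The memory is assumed to satisfy

$$
M>\log\frac{(1-\gamma)^3}{(1+\gamma)(1-\gamma)^2+4(\gamma+\gamma^2)}\Big/\log\beta , \tag{2}
$$

which is a rearrangement of $\gamma_M+c<1$. The rate $d_0$ is the unique root in $(\gamma_M,1)$ of $d^{2M+1}-\gamma_Md^{2M}-c$. Equivalently,

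$$
\gamma_M+c\,d_0^{-2M}=d_0 . \tag{3}
$$

The evaluation errors enter through

$$
\begin{aligned}
A_j&=\gamma P_j\big(I+\gamma(I-\gamma P_j)^{-1}(P_j-P_{j-1})\big),\\
T_k&=\Big\|\sum_{i=0}^{M-1}w_i(\epsilon_{k-i}-A_{k-i}\epsilon_{k-i-1})\Big\|
+\kappa\,\Big\|\sum_{i=0}^{M-1}w_iA_{k-i}(\epsilon_{k-i-1}-\epsilon_{k-i-1-M})\Big\|,
\end{aligned}
$$

and $\bar T_k=\max_{0\le n\le k}T_n$. Theorem 5.1 of Davey et al. asserts that $\|Q^\star-\tau\xi_{k+1}\|\le b_{k+1}$, where

$$
b_{k+1}=d_0^{k+1}\|Q^\star\|+\sum_{i=0}^k\gamma_M^i\Big(T_{k-i}+c\,\frac{\bar T_k}{1-\gamma_M-c}\Big). \tag{4}
$$

The factor $\tau$ is missing from their statement but present in their proof.

The definition of $T_k$ involves $\epsilon_j$ for $j<0$, which the statement leaves unspecified. We cover both natural choices. In each, $q_j=Q_j+\epsilon_j$ holds for every integer $j$, and a constant $D$ records the cost of starting with an empty memory.

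- **Zero convention.** For $j<0$, set $Q_j=\epsilon_j=0$. Let $D=\|L0\|/(1-\gamma)$.
- **Charged convention.** For $j<0$, set $Q_j=Q_0$ and $\epsilon_j=-Q_0$, so that an empty slot counts as a poor estimate of $Q_0$. Let $D=0$.

### 4.2 Two corrections

The published proof passes from a componentwise upper bound on $Q^\star-u_{k+1}$ to a bound on its norm, which overlooks that $u_{k+1}$ can exceed $Q^\star$. It also applies a lower bound on $q_j$, derived for $j\ge1$, to indices $j\le0$. Both steps affect the conclusion.

**Proposition 4.1.** *There are problems with one state, two actions, $\tau=1$ and $M$ satisfying Eq. 2 in which:*

*(a) $z_2>b_2$, although $Q^\star=Q_0=0$, so that the two conventions coincide and $D=0$;*

*(b) $z_1>b_1$ under the zero convention, although all evaluation errors vanish.*

Proofs are collected in the supplementary material. The two effects are measured by

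$$
\bar\epsilon_k=\sum_{i=0}^{M-1}w_i\,\epsilon_{k-i},\qquad \sigma_{k+1}=D\sum_{n=0}^{\min\{k,M-1\}}\beta^n d_0^{\,k-n}. \tag{5}
$$

## 5 Convergence of finite-memory policy mirror descent

The analysis rests on a lower bound for a single estimate $q_j$. Under the weights $w_i$, its leading term telescopes and its error term averages to a vector of norm at most $T_k$.

**Lemma 5.1 (One step).** *Let $e_j=\epsilon_j-A_j\epsilon_{j-1}-\kappa A_j(\epsilon_{j-1}-\epsilon_{j-1-M})$. For every integer $j$,*

$$
q_j\ \ge\ \frac{Lu_j-\beta Lu_{j-1}}{1-\beta}+e_j-\frac{2\gamma\kappa}{(1-\gamma)^2}\,z_{j-1-M}-D\,\mathbb 1[j\le0]. \tag{6}
$$

**Theorem 5.2 (Convergence of StaQ).** *Let $M$ satisfy Eq. 2 and let $k\ge0$. Under either convention, the following hold.*

*(i) With $B=\max\Big\{\dfrac{\bar T_k}{1-\gamma_M-c},\ \max\limits_{0\le n\le k}\|\bar\epsilon_n\|\Big\}$,*

$$
\|Q^\star-\tau\xi_{k+1}\|\ \le\ d_0^{k+1}\|Q^\star\|+\sigma_{k+1}+\max\Big\{\sum_{i=0}^k\gamma_M^i\,(T_{k-i}+cB),\ \|\bar\epsilon_k\|\Big\}.
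$$

*(ii) If $\tau\xi_{n+1}-Q^\star\le b_{n+1}+\sigma_{n+1}$ for $0\le n\le k$, and in particular if $\bar\epsilon_n\le b_{n+1}$ for these $n$, then*

$$
\|Q^\star-\tau\xi_{k+1}\|\le b_{k+1}+\sigma_{k+1}.
$$

Part (i) is the corrected theorem, and it assumes nothing about the errors. The start-up term $\sigma_{k+1}$ is at most a constant times $d_0^{k+1}$, so the published rate is preserved. A similar term already appears in the unlimited-memory bound of Davey et al. (their Theorem 4.4). With exact evaluation and the zero convention, the maximum vanishes and $\tau\xi_k\to Q^\star$ at rate $d_0$. The other new quantity, $\|\bar\epsilon_k\|$, is the norm of an average of errors, so the averaging property is also preserved.

Proposition 4.1 shows that neither $\sigma$ nor $\bar\epsilon$ can be removed from the statement altogether. We do not claim that the occurrence of $\bar\epsilon$ inside $B$ is necessary. There it is multiplied by $c=O(\beta^M)$.

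Part (ii) recovers the published constants exactly. Under the charged convention $\sigma=0$, and its conclusion is the printed inequality itself. That inequality therefore holds on every run until $\tau\xi$ overshoots $Q^\star$ by more than it allows, as happens in Proposition 4.1(a).

The proof gives two extensions with no further work. First, $c$ may be replaced everywhere by the smaller constant $\kappa\big(\gamma+2\gamma/(1-\gamma)^2\big)$, which replaces $4(\gamma+\gamma^2)$ by $2\gamma$ in Eq. 2. Second, the entropy enters only through (B1)–(B3). The bounds on $u_{k+1}$ therefore hold for any continuous regularizer, or for none, provided $\pi_j$ is greedy for $u_j$ and $\pi_j=\pi_0$ for $j\le0$.

## 6 Conclusion

The convergence of StaQ follows from the greediness of its policies and the geometric form of its weights. Greediness orders two consecutive Bellman operators at an extrapolated point, and the weights make the resulting inequalities telescope. Once start-up and overshoot are accounted for, one induction gives the published threshold, rate and error terms. We have not tried to find the smallest memory that guarantees convergence.

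## References

- S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- Q. Chen, W. Li, Y. Sun and K. Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.
- A. Davey, A. Shilova, B. Driss and R. Akrour. StaQ: a finite memory approach to discrete action policy mirror descent. arXiv:2506.13862, 2025. We refer to the version accepted in *Reinforcement Learning Journal*, vol. 7, 2026.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- T. Kozuno, E. Uchibe and K. Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*, 2019.
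- Z. Li et al. Bridging the gap between Newton-Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.
- E. Liz and J. B. Ferreiro. A note on the global stability of generalized difference equations. *Applied Mathematics Letters*, 2002.
- P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671, 2026.
- M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.
- S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.
- N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.
- W. Zhan, S. Cen, B. Huang, Y. Chen, J. D. Lee and Y. Chi. Policy mirror descent for regularized reinforcement learning: a generalized framework with linear convergence. *SIAM Journal on Optimization*, 2023.

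# Supplementary Materials

## A Proofs

### A.1 Properties of the Bellman operators

By (B2) and (B3), $Q^\star-f\le a$ implies $Q^\star-Lf\le\gamma a$ for any scalar $a$, and likewise with the inequalities reversed. Hence

$$
\|Lf-Q^\star\|\le\gamma\|f-Q^\star\|,\qquad (1-\gamma)\|f-Q^\star\|\le\|Lf-f\|\le(1+\gamma)\|f-Q^\star\|. \tag{7}
$$

The matrix $N_j=\gamma P_j(I-\gamma P_j)^{-1}=\sum_{n\ge1}(\gamma P_j)^n$ is nonnegative, with row sums $H$. Factoring $(I-\gamma P_j)^{-1}$ out of the bracket that defines $A_j$ gives $A_j=N_j(I-\gamma P_{j-1})$.

Whenever $Q_j$ is the Q-function of $\pi_j$, we have $L_jf=Q_j+\gamma P_j(f-Q_j)$ for every $f$. Thus $L_jf-f=(I-\gamma P_j)(Q_j-f)$. Multiplying this by $N_j$ and by $N_{j+1}$ gives, respectively,

$$
Q_j=L_jf+N_j(L_jf-f), \tag{8}
$$

$$
A_{j+1}(Q_j-f)=N_{j+1}(L_jf-f). \tag{9}
$$

### A.2 Proof of Lemma 5.1

Write $G_j=(Lu_j-\beta Lu_{j-1})/(1-\beta)$ and $m=j-1-M$.

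**The case $j\ge1$.** Consider the extrapolated point

$$
f=\frac{u_j-\beta u_{j-1}}{1-\beta}=q_{j-1}+\kappa\,(q_{j-1}-q_m), \tag{10}
$$

where the second equality follows from Eq. 1. Since $L_{j-1}$ and $L_j$ are affine, (B1) gives

$$
L_{j-1}f=\frac{L_{j-1}u_j-\beta Lu_{j-1}}{1-\beta}\ \le\ G_j\ \le\ \frac{Lu_j-\beta L_ju_{j-1}}{1-\beta}=L_jf. \tag{11}
$$

In Eq. 8, bound the first $L_jf$ below by $G_j$ and the second by $L_{j-1}f$. With Eq. 9 this gives $Q_j\ge G_j+A_j(Q_{j-1}-f)$. Adding $\epsilon_j$ and substituting Eq. 10, we obtain

$$
q_j\ \ge\ G_j+e_j-\kappa A_j(Q_{j-1}-Q_m). \tag{12}
$$

It remains to bound the last term. If $Q_m$ is the Q-function of $\pi_m$, then $LQ_m\le Q^\star$. Eq. 8 at the point $u_m$, together with Eq. 7, then yields

$$
LQ_m-Q_m\le Q^\star-Q_m=(Q^\star-Lu_m)-N_m(Lu_m-u_m)\le\big(\gamma+H(1+\gamma)\big)z_m=2Hz_m. \tag{13}
$$

Otherwise $Q_m=0=u_m$, and $LQ_m-Q_m\le(1+\gamma)z_m$ by Eq. 7. Both bounds are at most $2z_m/(1-\gamma)$. By Eq. 9 and (B1),

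$$
A_j(Q_{j-1}-Q_m)=N_j(L_{j-1}Q_m-Q_m)\le N_j(LQ_m-Q_m)\le\frac{2\gamma}{(1-\gamma)^2}\,z_m .
$$

Inserting this into Eq. 12 proves Eq. 6.

**The case $j\le0$.** Here $G_j=L0=L_00$, $A_j=\gamma P_0$ and $\epsilon_{j-1}=\epsilon_m=-Q_{-1}$. Therefore $q_j-G_j-e_j=Q_j-L_0Q_{-1}$. Under the charged convention this is $0$. Under the zero convention it is $-L0$ for $j<0$, and $N_0L0$ for $j=0$ by Eq. 8. In every case its norm is at most $D$. ∎

### A.3 Proof of Theorem 5.2

**Averaging.** Let $n\ge0$. Set $\omega_n=\beta^n$ if $n<M$, and $\omega_n=0$ otherwise. In $u_{n+1}=\sum_iw_iq_{n-i}$, the indices $n-i\le0$ have total weight at most $\omega_n$.

For $j\ge0$ we have $Q_j\le Q^\star$. For $j<0$ we have $Q_j\le Q^\star+D$, where under the zero convention we use $\|Q^\star\|\le D$ from Eq. 7. Hence

$$
u_{n+1}-Q^\star\le\bar\epsilon_n+D\omega_n. \tag{14}
$$

For the other direction, average Eq. 6 over $j=n-i$ with the weights $w_i$. We have $\|\sum_iw_ie_{n-i}\|\le T_n$, and the leading terms telescope:

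$$
\sum_{i=0}^{M-1}w_iG_{n-i}=\frac{Lu_n-\beta^MLu_{n-M}}{1-\beta^M}=Q^\star-\frac{Q^\star-Lu_n}{1-\beta^M}-\kappa\,(Lu_{n-M}-Q^\star).
$$

Since $Lu_{n-M}-Q^\star\le\gamma z_{n-M}$ and $\kappa\big(\gamma+2\gamma/(1-\gamma)^2\big)\le c$, it follows that

$$
Q^\star-u_{n+1}\le\frac{Q^\star-Lu_n}{1-\beta^M}+c\max_{n-2M\le m\le n}z_m+T_n+D\omega_n. \tag{15}
$$

**Induction.** For part (i), take $B$ as in the statement. For part (ii), take $B=\bar T_k/(1-\gamma_M-c)$. Let $x_n=d_0^n\|Q^\star\|$ and $y_n=0$ for $n\le0$. For $0\le n\le k$, let

$$
\begin{aligned}
x_{n+1}&=d_0x_n+D\omega_n=d_0^{n+1}\|Q^\star\|+\sigma_{n+1},\\
y_{n+1}&=\gamma_My_n+T_n+cB=\sum_{i=0}^n\gamma_M^i(T_{n-i}+cB)\le\frac{\bar T_k+cB}{1-\gamma_M}\le B .
\end{aligned}
$$

In both parts,

$$
u_m-Q^\star\le x_m+B\qquad\text{for all } m\le k. \tag{16}
$$

For $m\le0$ this holds because $u_m=0$. For $m\ge1$ it follows from Eq. 14 in part (i). In part (ii) it follows from the hypothesis, since $b_m+\sigma_m\le x_m+y_m$.

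We claim that $Q^\star-u_n\le x_n+y_n$ for all $n\le k+1$. This is clear for $n\le0$. Suppose it holds up to some $n$ with $0\le n\le k$. For $n-2M\le m\le n$, the induction hypothesis and Eq. 16 give

$$
z_m\le x_m+B\le d_0^{-2M}x_n+B,
$$

because $x_{\ell+1}\ge d_0x_\ell$ at every step. The induction hypothesis also gives $Q^\star-Lu_n\le\gamma(x_n+y_n)$. By Eq. 15 and Eq. 3,

$$
Q^\star-u_{n+1}\le\gamma_M(x_n+y_n)+c\,(d_0^{-2M}x_n+B)+T_n+D\omega_n=x_{n+1}+y_{n+1},
$$

which proves the claim.

Part (i) follows from the claim at $n=k+1$ and Eq. 14 at $n=k$, since $D\omega_k\le\sigma_{k+1}$. In part (ii), $x_{k+1}+y_{k+1}=b_{k+1}+\sigma_{k+1}$, so the claim gives one direction and the hypothesis gives the other. By Eq. 14, that hypothesis holds whenever $\bar\epsilon_n\le b_{n+1}$ for $0\le n\le k$. ∎

### A.4 Proof of Proposition 4.1

Both examples have one state, two actions and $\tau=1$, so vectors have two coordinates.

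**(a)** Let $\gamma=\beta=1/2$ and $M=10$. Then $H=1$, $\kappa=1/1023$, $\gamma_M=512/1023$ and $c=12.5/1023$, so Eq. 2 holds. Give both actions the reward $-\gamma\log2$. Then $L0=L_00=0$, and hence $Q^\star=Q_0=0$.

Choose $\epsilon_0=(100,-100)/w_0$, so that $u_1=(100,-100)$, and choose $\epsilon_1=A_1\epsilon_0$. Since $P_0\epsilon_0=0$, the vector $w_0\epsilon_1=N_1u_1$ is constant, equal to $100\tanh100$. The entropy of $\pi_1$ is nonnegative, so $Q_1\ge-\log2$. The first coordinate of $u_2=w_0(Q_1+\epsilon_1)+\beta u_1$ therefore gives

$$
z_2\ge100\tanh100+50-\log2>149 .
$$

On the other hand, $T_0=100$ and $T_1=50+100\kappa\tanh100<50.1$. Thus

$$
b_2=T_1+\gamma_MT_0+(1+\gamma_M)\,\frac{12.5}{498.5}\cdot100<104 .
$$

**(b)** Let $\gamma=0.9$, $\beta=1/2$ and $R=(0,-100)$, with any $M$ satisfying Eq. 2 and no evaluation errors. Solving the Bellman equations gives

$$
Q^\star=R+9\log(1+e^{-100}),\qquad Q_0=R-9\,(50-\log2).
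$$

Under the zero convention $T_0=0$, so $b_1=d_0\|Q^\star\|<100$. But $u_1=w_0Q_0$ with $w_0\ge1/2$. The first coordinate of $Q^\star-u_1$ is therefore at least $4.5\,(50-\log2)>220$. ∎
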